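# LIPSCHITZIAN DESCENT METHODS AND A CHARACTERIZATION OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular vector fields generate error-tolerant descent methods for coercive Lipschitzian functions on any Banach space. We ask how smooth these fields can be. Among functions which are Lipschitzian on bounded sets and satisfy a uniform descent condition, a regular field which is Lipschitzian on bounded sets always exists if and only if the space is isomorphic to a Hilbert space. In every other space we construct a coercive Palais–Smale function with one critical point, such that each descent field which is Lipschitzian on bounded sets has approximate equilibria far from that point. For the same class of functions, the best Hölder exponent of a regular field in $L^r[0,1]$, $1<r<\infty$, is $\min\{r/2,2/r\}$. In spaces of trivial type even uniform continuity on bounded sets may be impossible.

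*Mathematics Subject Classification.* 46B07, 46C15, 47J35, 49J52, 54E52.

*Key words and phrases.* Descent method, Hilbert space, porous set, regular vector field, type of a Banach space.

## 1. Introduction

Let $X$ be a real Banach space. We write $B(x,r)$ for closed balls, and $B_X$, $B_{X^*}$ for the unit balls of $X$ and its dual. For a locally Lipschitzian $f:X\to\mathbb R$, put
$$f^0(x,h)=\limsup_{y\to x,\ t\to0^+}\frac{f(y+th)-f(y)}{t},\qquad \Xi(x)=\inf_{\|h\|=1}f^0(x,h).$$
A point $x$ is critical if $\Xi(x)\ge0$. For each natural number $n$, let
$$E_n=\{x\in X:\ \|x\|\le n,\ \Xi(x)<-1/n\}.$$

A *descent field* is a mapping $V:X\to X$, bounded on bounded sets, with $f^0(x,Vx)\le0$ for all $x$. It is *regular* if for each $n$ there is $\delta(n)>0$ such that $f^0(x,Vx)\le-\delta(n)$ on $E_n$. Let $\mathcal A$ be the set of descent fields and $\mathcal F$ the set of regular ones. The sets $\mathcal A_c$, $\mathcal A_u$ and $\mathcal A_\beta$, $0<\beta\le1$, consist of the descent fields which are, respectively, continuous, uniformly continuous on bounded sets, and $\beta$-Hölder on each bounded set. Thus $\mathcal A_1$ consists of the fields which are Lipschitzian on bounded sets.

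We use the metrics
$$\rho_s=\frac{\rho_\infty}{1+\rho_\infty},\qquad \rho_w=\sum_{n\ge1}2^{-n}\frac{\rho_n}{1+\rho_n},$$
where $\rho_n(V,V')$ and $\rho_\infty(V,V')$ are the suprema of $\|Vx-V'x\|$ over $B(0,n)$ and over $X$, and $\infty/\infty=1$. A subset of $\mathcal C\subset\mathcal A$ is *porous* in $\mathcal C$ if there is $s\in(0,1)$ with the following property. For all $V\in\mathcal C$ and $t\in(0,1]$, the subset misses the $\rho_w$-ball of radius $st$ about some $Z\in\mathcal C$ with $\rho_s(Z,V)\le t$. A countable union of porous sets is *σ-porous*.

Aizicovici, Reich and Zaslavski [1] work with functions which are bounded below, under two assumptions.

**A(i)** For each $\epsilon>0$ there is $\delta\in(0,\epsilon)$ such that $\Xi<-\delta$ on the closure of $\{\Xi<-\epsilon\}$.

**A(ii)** $f$ is Lipschitzian on bounded sets.

They obtain the following property of a field $V$. Here $\mu$ is Lebesgue measure.

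**(C)** For all $K_0,\epsilon>0$ there is $N_0>0$ such that, for each $T\ge N_0$ and some $\gamma>0$, every $x\in W^{1,1}(0,T;X)$ with $\|x(0)\|\le K_0$ and $\|x'(t)-V(x(t))\|\le\gamma$ a.e. satisfies
$$\mu\{t\in[0,T]:\Xi(x(t))<-\epsilon\}\le N_0 .$$

**Theorem 1.1** ([22] and [1, Theorems 1.1 and 3.1]). *Let $f$ be bounded below and satisfy A(i) and A(ii). Then $\mathcal A_c\setminus\mathcal F$ is σ-porous in $\mathcal A_c$. If also $f(x)\to\infty$ as $\|x\|\to\infty$, then every regular field has property (C).*

No geometric assumption on $X$ is made here, but the fields are merely continuous. The pseudo-gradient constructions of Palais [18] and Chang [6] give locally Lipschitzian fields. In infinite dimensions they give no common Lipschitz constant on a ball, and such a constant is what the usual error estimates for trajectories and their discretizations require. Fields in $\mathcal A_u$ and $\mathcal A_1$ do occur in the convex theory [2, 21]. There the geometry of $X$ is no obstacle: if a convex $f$ has a minimizer $\bar x$, then $Vx=\bar x-x$ is a Lipschitzian descent field.

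We determine when Theorem 1.1 extends to $\mathcal A_1$, and we obtain bounds for $\mathcal A_\beta$ and $\mathcal A_u$. To separate the influence of the space from that of the function, we require descent directions to persist on balls of a fixed size.

**A(iii)** For each $n$ there is $r\in(0,1]$ such that for every $x\in E_n$, some $h\in B_X$ satisfies $f^0(y,h)\le-r$ for all $y\in B(x,r)$.

This holds if $f$ has a derivative which is uniformly continuous on bounded sets. In finite dimensions it follows from A(i) and A(ii), by compactness and the upper semicontinuity of $f^0$. Directions of descent on a whole ball go back to Goldstein [10].

Our main result (Theorems 3.3 and 4.3) is that all functions satisfying A(ii) and A(iii) have regular fields in $\mathcal A_1$ exactly when $X$ is isomorphic to a Hilbert space. In every other space, (C) fails for *all* members of $\mathcal A_1$, for one function which satisfies every hypothesis used in [1].

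The closest earlier results known to us concern mappings with prescribed values. Tsar'kov [23] studied the approximation of uniformly continuous mappings between $L^p$ spaces by smoother ones; see also [4, Chapter 2]. The extension of Hölder mappings is treated in [3, 16, 17], where the exponent $\min\{r/2,2/r\}$ already appears. Our existence theorem uses these extension results, and the averaging over a cube in Theorem 3.1 follows an idea of Enflo [8].

Kwapień's theorem [11] also yields characterizations of Hilbert space by strongly convex functions with Lipschitzian derivatives; see [5]. A descent field, however, has no prescribed values and need be neither a gradient nor monotone. Moreover, the exponent alone does not detect Hilbert space. For Theorem 3.3 we therefore use a Gaussian construction, based on the trace duality of Figiel and Tomczak-Jaegermann [9] and on Pisier's $K$-convexity theorem [19].

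Section 2 turns suitable families of linear functionals into functions on $X$. Two nonexistence theorems are proved in Section 3. Section 4 contains the existence theorem, the characterization of Hilbert space, and the cases in which our bounds on the Hölder exponent are sharp.

## 2. Auxiliary results

We use some standard facts from [7, Chapter 2]. If $f$ is $L$-Lipschitzian near $x$, then $f^0(x,\cdot)$ is sublinear and $L$-Lipschitzian. We have $(f_1+f_2)^0\le f_1^0+f_2^0$. The generalized derivatives of $\max\{f_1,f_2\}$ and $\min\{f_1,f_2\}$ are at most $\max\{f_1^0,f_2^0\}$. For continuous convex functions, $f^0$ is the ordinary directional derivative.

Call $f$ a *test function* if it satisfies A(ii), A(iii) and, for some $\kappa\in(0,1)$,
$$\tfrac14\|x\|^2\le f(x)\le4\|x\|^2,\qquad -8\|x\|\le\Xi(x)\le-\kappa\|x\|\qquad(x\in X).\tag{2.1}$$
Such a function is coercive, and its only critical point is its minimizer $0$. It satisfies A(i), with $\delta=\kappa\epsilon/16$. It also satisfies the Palais–Smale condition of [1], since any sequence with $\limsup\Xi(x_k)\ge0$ has a subsequence tending to $0$. By Theorem 1.1, most of its continuous descent fields have property (C).

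For $V\in\mathcal A$, set
$$m(V)=\inf\{\|Vx\|:\ \tfrac12\le\|x\|\le\tfrac32\},$$
$$\omega_V(t)=\sup\{\|Vx-Vy\|:\ x,y\in B(0,2),\ \|x-y\|\le t\}.$$

**Lemma 2.1.** *Let $f$ be a test function and let $V\in\mathcal A$ satisfy $m(V)=0$. Then $V$ is not regular and does not have property (C). If $V$ is also Lipschitzian on $B(0,2)$, then for each $T>0$ there is an exact solution of $x'=V(x)$ with $\frac14\le\|x(t)\|\le2$ on $[0,T]$.*

*Proof.* For each $\gamma>0$ there is $b$ with $\frac12\le\|b\|\le\frac32$ and $\|Vb\|\le\gamma$. The constant curve $x(t)=b$ has error at most $\gamma$, and $\Xi(b)\le-\kappa/2$. Hence (C) fails for $K_0=2$ and $\epsilon=\kappa/4$. By Theorem 1.1, $V$ is not regular.

Now let $V$ be $L$-Lipschitzian on $B(0,2)$, and take $\gamma Te^{LT}<1/4$. By Picard's theorem and Gronwall's inequality, the solution starting at $b$ exists on $[0,T]$ and stays in $B(b,1/4)$. □

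Let $c\in(0,1]$. A set $S\subset B_X\times B_{X^*}$ is *$c$-coherent* if for each $(a,l)\in S$ there is $w\in B_X$ such that
$$l'(w)\ge c\quad\text{whenever }(a',l')\in S\text{ and }\|a'-a\|\le c .$$

**Proposition 2.2.** *Let $X$ be infinite-dimensional, and let $S_1,S_2,\dots$ be nonempty, totally bounded sets which are $c$-coherent for a common $c$. Then there are a test function $f$, a number $\kappa>0$ and unit vectors $z_k$ with the following property. For each $V\in\mathcal A$ which is uniformly continuous on $B(0,2)$, there are numbers $\epsilon_k\to0$ such that*
$$-l\big(V(z_k+a/16)\big)\ge\kappa\, m(V)-\epsilon_k\qquad\text{for all }(a,l)\in S_k.\tag{2.2}$$

*Proof.* Put $\theta=c/2$ and $\kappa=\theta/10$. Take a finite subset of $S_k$ which approximates every element of $S_k$ to within $1/k$ in both coordinates. Move its first coordinates within $B_X$, by at most $\min\{c/4,1/k\}$, so that they become distinct. The resulting finite set $S_k'$ is $\theta$-coherent.

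Choose unit vectors $z_k$ inductively. We require $z_k$ to be annihilated by the functionals occurring in $S_k'$, and by a norming functional of each $z_j$, $j<k$. Then $\|z_j-z_k\|\ge1$ for $j\ne k$.

To each $(a,l)\in S'_k$ associate the center $b=z_k+a/16$. Choose $r_k\in(0,\theta/64]$ so that the balls $D_b=B(b,r_k)$ belonging to $S_k'$ are disjoint. They lie in $B(z_k,1/8)$. Hence all the balls $D_b$ together form a disjoint, locally finite family. Write $\nu(x)=\|x\|$ and define
$$\varphi_b(x)=\kappa\max\{0,r_k-\|x-b\|\},\qquad \pi_b(x)=\|b\|+l(x-b)+\kappa\|x-b\|,$$
$$F_b=\max\{\nu-\varphi_b,\ \min\{\pi_b,\ \nu+\varphi_b\}\}.$$
The function $F_b$ is $2$-Lipschitzian. It equals $\pi_b$ near $b$ and equals $\nu$ outside the interior of $D_b$.

Let $F=F_b$ on each $D_b$ and $F=\nu$ elsewhere. Near any point, $F$ coincides with $\nu$ or with a single $F_b$, so $F$ is $2$-Lipschitzian. On $D_b$ we have $|F-\nu|\le\kappa r_k$ and $\nu\ge7/8$. Therefore $\nu/2\le F\le2\nu$ on $X$.

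We claim that for every $x\neq0$ there is a unit vector $h$ such that
$$F^0(y,h)\le-\kappa\quad\text{for all }y\in U:=B\big(x,\theta\min\{1,\|x\|\}/64\big).\tag{2.3}$$
Since $\nu^0(y,-y)=-\|y\|$, we have
$$\nu^0(y,-z)\le-\|z\|+2\|y-z\|\qquad(y,z\in X).\tag{2.4}$$
If $U$ meets no $D_b$, then (2.4) gives (2.3) with $h=-x/\|x\|$.

Suppose that $U$ meets $D_b$, where $b=z_k+a/16$. If $U$ also meets $D_{b'}$, then $\|b'-b\|\le\theta/16$. Thus $b'$ comes from a pair $(a',l')\in S_k'$ with $\|a'-a\|\le\theta$. By coherence, there is $w\in B_X$ with $l'(w)\ge\theta$ for all these pairs.

Put $h_0=-z_k-w/4$, so that $3/4\le\|h_0\|\le5/4$. Every $y\in U$ satisfies $\|y-z_k\|\le1/8$. Hence $\nu^0(y,h_0)\le-1/2$ by (2.4). Using $l'(z_k)=0$, we obtain
$$(\nu\pm\varphi_{b'})^0(y,h_0)\le-\frac12+\frac{5\kappa}4\le-\frac\theta8,\qquad \pi_{b'}^0(y,h_0)\le-\frac\theta4+\frac{5\kappa}{4}=-\frac\theta8 .$$
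So $F^0(y,h_0)\le-\theta/8$ on $U$, and $h=h_0/\|h_0\|$ satisfies (2.3).

Now set $f=F^2$. Then A(ii) holds, and $f^0=2F\,F^0$ because $F\ge0$. The bounds on $F$ and (2.3) give (2.1). They also give $f^0(y,h)\le-\kappa\|x\|/2$ on $U$. Points of $E_n$ have norm greater than $1/(8n)$, so A(iii) holds with $r=\theta/(512n)$. Thus $f$ is a test function.

Finally, let $b$ be the center associated with $(a,l)\in S_k'$. Then
$$f^0(b,v)=2\|b\|\,\big(l(v)+\kappa\|v\|\big)\qquad(v\in X).$$
Every $V\in\mathcal A$ therefore satisfies $-l(Vb)\ge\kappa\|Vb\|\ge\kappa\, m(V)$. Each element of $S_k$ lies within $2/k$ of an element of $S_k'$ in both coordinates. So (2.2) holds with
$$\epsilon_k=\omega_V(1/k)+\frac2k\sup_{x\in B(0,2)}\|Vx\|.\qquad□$$

## 3. Two nonexistence theorems

A Banach space $Y$ has *type* $p\in[1,2]$ if, for some constant $C$ and all finite families $(y_i)$ in $Y$,
$$\Big(\mathbb E\Big\|\sum\sigma_iy_i\Big\|^2\Big)^{1/2}\le C\Big(\sum\|y_i\|^p\Big)^{1/p},$$
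where the $\sigma_i$ are independent random signs. Let $p(Y)$ be the supremum of such $p$. We say that $Y$ has *trivial type* if $p(Y)=1$. This happens for $Y$ if and only if it happens for $Y^*$.

We need four classical theorems; see also [15] and [20, Chapter 2]. Below, $g$ is a standard Gaussian vector in $\mathbb R^n$, the $e_i$ are the coordinate vectors, and $|\cdot|$ is the Euclidean norm.

* **Maurey–Pisier [13].** If $\dim Y=\infty$ and $p=p(Y)$, then for each $n$ there are $y_1,\dots,y_n\in Y$ with $\frac12\|u\|_p\le\|\sum u_iy_i\|\le\|u\|_p$ for all $u\in\mathbb R^n$.
* **Dvoretzky.** If $\dim Y=\infty$, then for each $n$ there is a linear map $I_Y:\mathbb R^n\to Y$ with $\frac12|u|\le\|I_Yu\|\le|u|$.
* **Kwapień [11].** If $X$ and $X^*$ both have type $2$, then $X$ is isomorphic to a Hilbert space.
* **Pisier [19].** If $p(Y)>1$, then the projections $\Phi\mapsto\sum_i g_i\,\mathbb E[g_i\Phi]$ are bounded, uniformly in $n$, on the space $L^2(Y)$ of square integrable $Y$-valued functions of $g$.

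For infinite-dimensional $X$, define
$$\alpha(X)=p(X)\Big(1-\frac1{p(X^*)}\Big)\in[0,1].$$

**Theorem 3.1.** *On every infinite-dimensional Banach space $X$ there is a test function such that $m(V)=0$ for each $V\in\mathcal A$ with*
$$\omega_V(t)=o\big(t^{\alpha(X)}\big)\quad\text{as }t\to0^+.$$
*In particular, if $X$ has trivial type, then $m(V)=0$ for every $V\in\mathcal A_u$.*

*Proof.* Write $p=p(X)$ and $s=p(X^*)$. For each $n$, take $x_1,\dots,x_n\in X$ and $l_1,\dots,l_n\in X^*$ from the Maurey–Pisier theorem. For $\sigma\in\{-1,1\}^n$ put
$$a_\sigma=n^{-1/p}\sum_i\sigma_ix_i,\qquad l_\sigma=n^{-1/s}\sum_i\sigma_il_i ,$$
and let $S_n$ be the set of the pairs $(a_\sigma,l_\sigma)$.

If $\sigma$ and $\sigma'$ differ in $dn$ coordinates, then
$$\|a_\sigma-a_{\sigma'}\|\ge d^{1/p}\ge d,\qquad\|l_\sigma-l_{\sigma'}\|\le2d^{1/s}\le2\sqrt d .$$
Since $\|l_\sigma\|\ge1/2$, there is $w\in B_X$ with $l_\sigma(w)\ge1/4$. If $\|a_\sigma-a_{\sigma'}\|\le1/256$, then $l_{\sigma'}(w)\ge1/8$. So every $S_n$ is $(1/256)$-coherent. Let $f$, $\kappa$ and $z_n$ be given by Proposition 2.2.

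Let $V$ be as in the statement, and put $W(\sigma)=-V(z_n+a_\sigma/16)$. Denote by $\sigma^i$ the result of changing the $i$th sign of $\sigma$. Averaging (2.2) over $\sigma$ gives
$$\kappa\, m(V)-\epsilon_n\le n^{-1/s}\sum_{i=1}^n\frac12\,\mathbb E\big[\sigma_i\,l_i\big(W(\sigma)-W(\sigma^i)\big)\big]\le\frac12\,n^{1-1/s}\,\omega_V(n^{-1/p}).\tag{3.1}$$
For $t=n^{-1/p}$, the right-hand side is $\frac12t^{-\alpha(X)}\omega_V(t)$, which tends to $0$. Hence $m(V)=0$. □

Theorem 3.1 excludes Lipschitzian fields when $\alpha(X)<1$. There are, however, spaces with $\alpha(X)=1$ which are not isomorphic to Hilbert spaces, such as the $2$-convexified Tsirelson space. To treat them, we replace the cube by a Gaussian distribution. For a linear map $\Lambda:\mathbb R^n\to Y$, write $\|\Lambda\|_G=(\mathbb E\|\Lambda g\|^2)^{1/2}$. This norm dominates the operator norm and is invariant under orthogonal transformations of $\mathbb R^n$.

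**Lemma 3.2.** *Suppose that $p(X)>1$, $p(X^*)>1$, and $X$ is not isomorphic to a Hilbert space. Then there is $K\ge1$ with the following property. For each $\eta>0$ there are $n$, linear maps $\Lambda:\mathbb R^n\to X$ and $\Gamma:\mathbb R^n\to X^*$, and a symmetric matrix $D$ such that*
$$\|\Lambda\|_G,\ \|\Gamma\|_G\le K,\qquad(\Gamma v)(\Lambda u)=\langle Du,Dv\rangle\quad(u,v\in\mathbb R^n),\qquad\sum_i|De_i|^2=1,\tag{3.2}$$
*and at least one of the following holds:*
$$\text{(a)}\ \ \sum_i\|\Lambda e_i\|^2\le\eta^2;\qquad\qquad\text{(b)}\ \ \sum_i\|\Gamma e_i\|^2\le\eta^2 .$$

*Proof.* Let $K/2$ bound the projections in Pisier's theorem for both $X$ and $X^*$. By Kwapień's theorem, one of these two spaces fails to have type $2$.

Suppose that it is $X^*$. Gaussian averages dominate averages over signs, up to a universal constant. So there is $\Gamma$ with $\|\Gamma\|_G=1$ which satisfies (b). The space $L^2(X)$ is norming for $L^2(X^*)$. Hence some $\Phi\in L^2(X)$ of norm at most $2$ satisfies $\mathbb E[(\Gamma g)(\Phi)]=1$. Define $\Lambda_0e_i=\mathbb E[g_i\Phi]$. Then
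$$\|\Lambda_0\|_G\le K,\qquad\sum_i(\Gamma e_i)(\Lambda_0e_i)=1 .$$

Define the matrix $M$ by $\langle Mu,v\rangle=(\Gamma v)(\Lambda_0u)$. By polar decomposition, there is an orthogonal matrix $O$ such that $MO$ is symmetric and positive semidefinite. Its trace $\tau$ is the sum of the singular values of $M$, so $\tau\ge\operatorname{tr}M=1$. Then $\Lambda=\Lambda_0O/\tau$ and $D=(MO/\tau)^{1/2}$ satisfy (3.2).

If $X$ fails to have type $2$, the same argument with the roles of $X$ and $X^*$ interchanged gives (3.2) and (a). □

**Theorem 3.3.** *Let $X$ be a Banach space which is not isomorphic to a Hilbert space. Then there is a test function on $X$ such that $m(V)=0$ for every $V\in\mathcal A$ which is Lipschitzian on $B(0,2)$. Consequently, no member of $\mathcal A_1$ is regular or has property (C).*

*Proof.* The space $X$ is infinite-dimensional. By Theorem 3.1 we may assume that $\alpha(X)=1$. Then $p(X)=p(X^*)=2$, and Lemma 3.2 applies. For each $k\geq1$, use it with $\eta=\eta_k=1/(50Kk)$. We omit the index $k$ from $n$, $\Lambda$, $\Gamma$, $D$ and the objects built from them.

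*Step 1: a cutoff function.* One of $\Lambda$, $\Gamma$ has operator norm at most $\eta$. By (3.2),
$$\|D\|^2\le\|\Lambda\|\,\|\Gamma\|\le K\eta\le1/50.\tag{3.3}$$
For $u\in\mathbb R^n$, put
$$\psi(u)=\min\big\{1,\ (3K-\|\Lambda u\|)_+,\ (3K-\|\Gamma u\|)_+,\ (4|Du|-2)_+\big\},$$
and let $\Omega=\{\psi>0\}$. The function $\psi$ is $4K$-Lipschitzian. For $u\in\Omega$, its definition and (3.2) give
$$\|\Lambda u\|,\ \|\Gamma u\|\le3K,\qquad\tfrac12\le|Du|\le3K.\tag{3.4}$$

The variable $|Dg|^2$ has mean $1$ and variance $2\operatorname{tr}D^4\le2\|D\|^2\le1/25$. By Chebyshev's inequality, each of the three events
$$\|\Lambda g\|>2K,\qquad\|\Gamma g\|>2K,\qquad|Dg|<3/4$$
has probability at most $1/4$. Outside their union, $\psi(g)=1$. Thus
$$\mathbb E\psi(g)\ge1/4.\tag{3.5}$$

*Step 2: coherent sets.* Using the maps from Dvoretzky's theorem, define $P:\mathbb R^n\to X$ and $Q:\mathbb R^n\to X^*$ by
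$$P=\frac{\Lambda}{3K},\quad Q=\frac{I_{X^*}D}{3K}\quad\text{in case (a)};\qquad P=\frac{I_XD}{3K},\quad Q=\frac{\Gamma}{3K}\quad\text{in case (b)}.$$
In either case, the Cauchy–Schwarz inequality, (3.2) and (3.3) imply
$$\sum_i\|Pe_i\|\,\|Qe_i\|\le\eta,\qquad\|Q\|\le\sqrt\eta.\tag{3.6}$$

Let $S_k=\{(Pu,Qu):u\in\Omega\}$. By (3.4) it is contained in $B_X\times B_{X^*}$. It lies in a finite-dimensional space, so it is totally bounded. We show that it is $c$-coherent for $c=(100K)^{-2}$, a number independent of $k$. Fix $u\in\Omega$, and let $u'\in\Omega$ satisfy $\|Pu-Pu'\|\le c$.

In case (a), we have $\|Qu\|\ge1/(12K)$. Choose $w\in B_X$, depending only on $u$, with $(Qu)(w)\ge1/(14K)$. By (3.2) and (3.4),
$$|D(u-u')|^2\le\|\Lambda(u-u')\|\,\|\Gamma(u-u')\|\le3Kc\cdot6K .$$
Hence $\|Qu-Qu'\|\le\sqrt{2c}\le1/(70K)$, and $(Qu')(w)\ge4/(70K)\ge c$.

In case (b), take $w=\Lambda u/(3K)\in B_X$. We have $|D(u-u')|\le6Kc\le1/4$. Therefore
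$$(Qu')(w)=\frac{\langle Du,Du'\rangle}{9K^2}\ge\frac{|Du|\,(|Du|-1/4)}{9K^2}\ge\frac1{72K^2}\ge c .$$

Let $f$, $\kappa$ and $z_k$ be given by Proposition 2.2 for these sets $S_k$.

*Step 3: integration by parts.* Let $V\in\mathcal A$ be $L$-Lipschitzian and bounded by $R$ on $B(0,2)$. Put
$$W(a)=-V\Big(z_k+\frac{a}{16\max\{1,\|a\|\}}\Big),\qquad a\in X .$$
The radial retraction onto $B_X$ is $2$-Lipschitzian. So $W$ is $L$-Lipschitzian and bounded by $R$ on $X$. The real functions $v_i(u)=(Qe_i)(W(Pu))$ are bounded and Lipschitzian on $\mathbb R^n$, and
$$|\partial_iv_i|\le L\|Pe_i\|\,\|Qe_i\|\quad\text{a.e.}$$

We apply (2.2) on $\Omega$, then the Gaussian identity $\mathbb E[g_i\phi(g)]=\mathbb E[\partial_i\phi(g)]$ to $\phi=\psi v_i$, and finally (3.6):
$$\begin{aligned}
(\kappa\, m(V)-\epsilon_k)\,\mathbb E\psi(g)&\le\mathbb E\big[\psi(g)\,(Qg)(W(Pg))\big]=\sum_i\mathbb E\big[g_i\,\psi(g)\,v_i(g)\big]\\
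&=\sum_i\mathbb E\big[\psi(g)\,\partial_iv_i(g)\big]+\mathbb E\big[(Q\nabla\psi(g))(W(Pg))\big]\\
&\le L\eta_k+4KR\sqrt{\eta_k}.
\end{aligned}$$
By (3.5),
$$\kappa\, m(V)\le\epsilon_k+4L\eta_k+16KR\sqrt{\eta_k}.$$
Letting $k\to\infty$, we obtain $m(V)=0$. The last assertion follows from Lemma 2.1. □

The constant curves in Lemma 2.1 stay at distance at least $1/2$ from the critical set. So for the fields in Theorems 3.1 and 3.3, the conclusion of [1, Theorem 4.6] fails as well. In Theorem 3.3 it fails even for exact solutions.

## 4. Functions satisfying the uniform descent condition

Let $1<p\le2\le q<\infty$. A norm is *$p$-smooth* if its modulus of smoothness is $O(t^p)$. It is *$q$-convex* if, for some $\lambda>0$,
$$\Big\|\frac{u+v}2\Big\|^q+\lambda\|u-v\|^q\le\frac{\|u\|^q+\|v\|^q}2\qquad(u,v\in X).\tag{4.1}$$
The latter is equivalent to a modulus of convexity of power type $q$. We need the following form of Ball's extension theorem.

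**Proposition 4.1** ([3, 14, 17]). *Suppose that $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm. Then there is $C$ such that every $(p/q)$-Hölder mapping from a subset of $X$ into $X$ extends to $X$, with its Hölder constant multiplied by at most $C$.*

Indeed, $X$ has Markov type $p$ by [17, Theorem 2.3], so the metric $\|x-y\|^{p/q}$ has Markov type $q$. Also, $X$ is reflexive and has metric Markov cotype $q$ by [14, Theorem 1.5]. Thus [14, Corollary 1.13] applies.

**Theorem 4.2.** *Let $X$ be as in Proposition 4.1, put $\beta=p/q$, and let $f$ satisfy A(ii) and A(iii). Then there is a regular field which is bounded and $\beta$-Hölder on all of $X$. Moreover, $\mathcal A_\beta\setminus\mathcal F$ is σ-porous in $\mathcal A_\beta$, and $\mathcal A_u\setminus\mathcal F$ is σ-porous in $\mathcal A_u$.*

*Proof.* A(iii), regularity and Hölder continuity are unaffected by an equivalent renorming. For the existence assertion we may therefore assume (4.1). If $v$ is the element of least norm of a closed convex set and $u$ belongs to that set, then (4.1) gives
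$$2\lambda\|u-v\|^q\le\|u\|^q-\|v\|^q.\tag{4.2}$$

Fix $n$ with $E_n\ne\emptyset$. Take $r$ from A(iii), and let $L\ge1$ be a Lipschitz constant of $f$ on $B(0,n+2)$. Choose an integer $N$ so large that
$$\tau:=\frac2N+(\lambda N)^{-1/q}\quad\text{satisfies}\quad 2C\tau L\le\frac r2 ,$$
and put $d=r/(2N)$. For $x\in E_n$ and $0\le j\le2N$, let
$$K_j(x)=\{h\in X:\ f^0(y,h)\le-r\ \text{ for all }y\in B(x,jd)\}.$$
These sets are closed and convex, decrease with $j$, and meet $B_X$. Let $h_j(x)$ be the element of least norm of $K_j(x)$, and put
$$H(x)=\frac1N\sum_{j=N}^{2N-1}h_j(x)\in K_N(x)\cap B_X .$$

Suppose that $x,x'\in E_n$ and $\|x-x'\|\le d$. For $N\le j<2N$ we have $K_{j+1}(x)\subset K_j(x')\subset K_{j-1}(x)$. By (4.2),
$$2\lambda\|h_{j+1}(x)-h_j(x')\|^q\le\|h_{j+1}(x)\|^q-\|h_{j-1}(x)\|^q .$$
The right-hand sides telescope, and their sum is at most $2$. Shifting the index by one in the definition of $H(x)$ changes it by at most $2/N$. Hence Hölder's inequality gives
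$$\|H(x)-H(x')\|\le\tau.\tag{4.3}$$

Choose $\varrho\in(0,r/4]$ with $2(\varrho/d)^\beta\le\tau$. Let $E'$ be a maximal subset of $E_n$ whose points are at mutual distances at least $\varrho$. On $E'$, the mapping $H$ is $\beta$-Hölder with constant $\tau\varrho^{-\beta}$. For distances at most $d$ this follows from (4.3), and for larger distances from $\|H\|\le1$. Let $\widetilde H:X\to X$ be an extension of $H|_{E'}$ given by Proposition 4.1.

If $\operatorname{dist}(y,E_n)<\varrho$, then some $x\in E'$ satisfies $\|y-x\|\le2\varrho\le Nd$. Thus $\|\widetilde H(y)-H(x)\|\le2C\tau$, and so
$$\|\widetilde H(y)\|\le2,\qquad f^0(y,\widetilde H(y))\le-r+2C\tau L\le-r/2 .$$
It follows that
$$V_ny=\big(1-\operatorname{dist}(y,E_n)/\varrho\big)_+\,\widetilde H(y)$$
defines a bounded, $\beta$-Hölder descent field with $f^0(y,V_ny)\le-r/2$ on $E_n$. Put $V_n=0$ if $E_n=\emptyset$.

Choose $c_n>0$ so small that both the supremum norm and the Hölder constant of $c_nV_n$ are at most $2^{-n}$. Let $V_*=\sum_nc_nV_n$. Since $f^0(y,\cdot)$ is sublinear and continuous,
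$$f^0(y,V_*y)\le c_nf^0(y,V_ny)\quad\text{for every }n.$$
So $V_*$ is regular, bounded and $\beta$-Hölder.

For porosity we use the additive perturbation of [22]. Return to the original norm and rescale $V_*$ so that $\|V_*x\|\le1$ on $X$. Let $\mathcal C$ be $\mathcal A_\beta$ or $\mathcal A_u$. The set $\mathcal C\setminus\mathcal F$ is the union, over those $n$ with $E_n\neq\emptyset$, of the sets
$$\mathcal N_n=\Big\{V\in\mathcal C:\ \sup_{x\in E_n}f^0(x,Vx)=0\Big\}.$$
Fix such an $n$. Take $\delta\in(0,1]$ with $f^0(x,V_*x)\le-\delta$ on $E_n$, and a Lipschitz constant $L\geq1$ of $f$ on $B(0,n+2)$. Put $s=2^{-n-2}\delta/L$.

Given $V\in\mathcal C$ and $t\in(0,1]$, let $Z=V+tV_*\in\mathcal C$. Then $\rho_s(Z,V)\le t$. If $\rho_w(Z,Z')\le st$, then $\rho_n(Z,Z')\le2^{n+1}st=t\delta/(2L)$. Hence $f^0(x,Z'x)\le-t\delta/2$ on $E_n$, and $Z'\notin\mathcal N_n$. So $\mathcal N_n$ is porous. □

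**Theorem 4.3.** *For a Banach space $X\neq\{0\}$, the following are equivalent.*

1. *$X$ is isomorphic to a Hilbert space.*
2. *Every $f$ satisfying A(ii) and A(iii) has a regular field which is bounded and Lipschitzian on $X$.*
3. *For every $f$ satisfying A(ii) and A(iii), the set $\mathcal A_1\setminus\mathcal F$ is σ-porous in $\mathcal A_1$ and $\mathcal A_1\cap\mathcal F\ne\emptyset$.*
4. *For every test function on $X$, some $V\in\mathcal A_1$ has property (C).*

*Proof.* Theorem 4.2 with $p=q=2$ shows that (1) implies (2) and (3). Each of these implies (4) by Theorem 1.1. By Theorem 3.3, (4) implies (1). □

Say that $X$ *admits the exponent* $\beta\in(0,1]$ if $\mathcal A_\beta\cap\mathcal F\neq\emptyset$ for every $f$ satisfying A(ii) and A(iii).

**Corollary 4.4.** *Let $X$ be infinite-dimensional.*

1. *If $X=L^r[0,1]$ or $X=\ell^r$, where $1<r<\infty$, then $X$ admits $\beta$ if and only if $\beta\le\min\{r/2,2/r\}$.*
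2. *If $X$ is a Banach lattice, then it admits every $\beta<\alpha(X)$ and no $\beta>\alpha(X)$.*
3. *If $X$ has trivial type, as do $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$, then there is a test function for which no member of $\mathcal A_u$ is regular or has property (C).*

*Proof.* Assertion (3) and the negative parts of (1) and (2) follow from Theorem 3.1 and Lemma 2.1. In (1) we use $p(L^r)=p(\ell^r)=\min\{r,2\}$, which gives $\alpha(X)=\min\{r/2,2/r\}$. These spaces are $\min\{r,2\}$-smooth and $\max\{r,2\}$-convex, so Theorem 4.2 gives the positive part of (1).

In (2) we may assume that $\alpha(X)>0$, so that $p(X)>1$ and $p(X^*)>1$. If $X^*$ has type $s>1$, then $X$ has cotype $s/(s-1)$. By [12, Section 1.f], the lattice $X$ therefore has an equivalent $p$-smooth and $q$-convex norm whenever
$$1<p<p(X),\qquad \frac{p(X^*)}{p(X^*)-1}<q<\infty.$$
The ratio $p/q$ can be made arbitrarily close to $\alpha(X)$, and Theorem 4.2 applies. □

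We do not claim that the bound $\alpha(X)$ is sharp for spaces other than lattices. The test functions of Section 2 are nonsmooth, but the last example shows that the restriction on regular fields also occurs for polynomials.

**Example 4.5.** Let $X=\ell^2\oplus\ell^4\oplus\ell^4$. For $x=(u,v,y)$, put $\|x\|^4=\|u\|_2^4+\|v\|_4^4+\|y\|_4^4$ and
$$f(x)=\sum_iu_iv_iy_i+(\|x\|^4-2)^2 .$$
By Hölder's inequality, $f$ is a continuous, coercive polynomial. Its derivative is Lipschitzian on bounded sets, so A(i)–A(iii) hold. Since $X$ is isomorphic to a subspace of $L^4$, Theorem 4.2 provides a $\frac12$-Hölder regular field.

For $\sigma\in\{-1,1\}^n$, consider
$$x_\sigma=\Big(n^{-1/2}\sum_{i\le n}\sigma_ie_i,\ \ n^{-1/4}\sum_{i\le n}e_i,\ \ 0\Big).$$
Here $\|x_\sigma\|^4=2$, and $f'(x_\sigma)$ is the functional $(u,v,y)\mapsto n^{-3/4}\sum_{i\le n}\sigma_iy_i$, which has norm one. Thus $x_\sigma\in E_2$. If $V$ is regular, the averaging in (3.1) gives
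$$\delta(2)\le-\mathbb E\big[f'(x_\sigma)(Vx_\sigma)\big]\le\tfrac12\,n^{1/4}\,\omega_V(2n^{-1/2})$$
for every $n$. So no regular field for this polynomial is $\beta$-Hölder on $B(0,2)$ with $\beta>1/2$.
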